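# Aggregative games with bilevel structures: Communication complexity on every network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $n$ players must exchange to find the Nash equilibrium of a strongly monotone game whose $m$-dimensional aggregation minimizes a sum of private strongly convex functions. The known algorithms transmit either Hessian matrices or one auxiliary vector per player. First, we prove that this overhead is unavoidable and appears abruptly. On every connected graph, $\tilde O(nm)$ bits give each player its equilibrium action within $C/n$, whereas accuracy $c/n$ costs deterministic algorithms $\tilde\Theta(nm\min\{m,n\})$ bits, even for scalar actions. Then, for randomized algorithms and actions of dimension at least $m/2$, we express the cost on every graph through the distances that can be kept between its vertex sets. The formula is tight up to logarithmic factors and a constant rescaling of the accuracy. Finally, we evaluate it. For $m=n$ and accuracy $c/n$, the randomized cost is $\tilde\Theta(n^3)$ on a path, $\tilde\Theta(n^{5/2})$ on a square grid, and $\tilde\Theta(n^2)$ on an expander.

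## I. Introduction

In an aggregative game (AG), the players affect one another only through a common quantity, the aggregation. Market prices and congestion levels are standard examples. This structure suits distributed computation, because neighbors need only exchange vectors of the aggregation's dimension. We ask how much of that advantage survives when the aggregation is itself the solution of an optimization problem.

### A. Literature review

When the aggregation is an average, tracking algorithms reach the Nash equilibrium (NE) at a linear rate [2]. In large populations, the NE is also close to the Wardrop equilibrium, in which each player ignores its own effect on the aggregation [3].

Lu, Zhang and Wang [1] introduced AGs in which the aggregation minimizes a sum of functions held by the players. Their second order algorithm tracks the inner Hessian, so each link carries order $m^2$ real numbers per iteration. Their first order algorithm solves a perturbed inner problem for every player, so each link carries order $nm$ numbers. Brumali et al. [4] treat the same inner problem with cooperative agents and shorten the messages from $m^2+2m$ numbers to $4m$. This works because all agents need the solution of one linear system. In a game, each player has its own right-hand side. We know of no result that decides whether a similar saving is possible there.

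The bit complexity of convex optimization was studied in [5], [6]. For well-conditioned problems it is roughly $nm$, and [6] observes that sampling the agents helps at low accuracy. Bounds quadratic in the dimension are known for exact algebraic tasks, such as evaluating an entry of the inverse of a sum of matrices [7] and testing a linear system for feasibility [8]. They do not cover well-conditioned approximation, where one linear system costs only $\tilde O(nm)$ bits. The lower bounds for equilibria in [9] concern finite games without monotonicity. The effect of topology was studied for Boolean functions in [10], [11].

### B. Our contributions

Let $r=\min\{m,n\}$, and let $\epsilon$ be the error allowed in each player's action.

(i) We locate a threshold at $\epsilon\approx1/n$ (Theorem 1). Above it, $\tilde O(nm)$ bits suffice by the Wardrop approximation. Below it, the deterministic cost is $\tilde\Theta(nmr)$ on every connected graph. The lower bound holds for quadratic games with scalar actions, whose equilibrium consists of only $n$ numbers.

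(ii) For actions of dimension at least $\lfloor m/2\rfloor$, we characterize the randomized cost below the threshold on every connected graph (Theorem 2). The algorithm that attains it samples Hessians at unequal rates, combines them on a subtree, and serves the other players by vector requests. The lower bound permits arbitrary interaction and coding.

(iii) We show that randomization saves at most logarithmic factors at high accuracy. This holds for $\epsilon\le cn^{-3/2}$ in the setting of (ii), and for $\epsilon\le c(n^3m)^{-1/2}$ in every action dimension.

Several tools are borrowed. The graph quantity we use is Gromov's separation distance [12], and the covering argument is Awerbuch's ball growing [13]. Combining an expensive subtree with cheap access paths is the rent-or-buy pattern of network design [14]. Summing lower bounds over growing neighborhoods follows [11]. The product structure of transcripts is standard, and its use for estimation is in the spirit of [15].

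### C. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_l$ for coordinate vectors, and $P_\Omega$ for projection. Graph distance is $\operatorname{dist}$. For a random matrix, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|_F^2$. Throughout, $n,m\ge2$, $0<\epsilon\le1$, and
$$\ell=\lceil\log_2(nm/\epsilon)\rceil,\qquad \Lambda=\lfloor\log_2n\rfloor+1\le\ell .$$
Positive constants $c,C$, and those in $O(\cdot)$, depend only on the parameters $\mu,\theta,L$ below. A tilde hides powers of $\ell$.

## II. Problem formulation

The players are the vertices $\mathcal V=\{1,\dots,n\}$ of an undirected graph $\mathcal G$. Following [1], player $i$ solves
$$\min_{x_i\in\Omega_i}J_i(x_i,\sigma(x)),\qquad \sigma(x)=\arg\min_{y\in\mathbb R^m}\sum_{j=1}^ng_j(x_j,y),\tag{1}$$
where $\Omega_i\subset\mathbb R^d$. Put $\Omega=\prod_i\Omega_i$, and let $F$ be the pseudo-gradient, with blocks $F_i(x)=\nabla_{x_i}[J_i(x_i,\sigma(x))]$. Fix $0<\mu,\theta\le1/2$ and $L\ge2$. The following assumptions hold throughout.

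**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** Each $\Omega_i$ is a nonempty closed convex subset of $\{\|x_i\|\le L\}$, $J_i$ is $C^1$, and $g_i$ is $C^2$. On $\Omega_i\times\mathbb R^m$,
$$\mu I\preceq\nabla_{22}g_i\preceq LI,\qquad \|\nabla_{21}g_i\|,\ \|\nabla_2g_i(x_i,0)\|,\ \|\nabla_2J_i(x_i,0)\|\le L,$$
and $\nabla_1J_i,\nabla_2J_i,\nabla_{21}g_i,\nabla_{22}g_i$ are $L$-Lipschitz in each argument.

**Assumption 3.** $F$ is $\theta$-strongly monotone on $\Omega$.

These are quantitative versions of the assumptions in [1], stated in the spectral norm so that the constants hide no dimension. The NE $x^*$ is the unique solution of the variational inequality for $F$ on $\Omega$ [16].

**Definition 1.** A distributed algorithm runs for finitely many synchronous rounds. Player $i$ knows $\mathcal G$, the numerical parameters and its own data $(\Omega_i,J_i,g_i)$. Its messages to its neighbors and its output $\hat x_i$ are arbitrary measurable functions of its data, the messages it has received, and a shared random seed. A message is a self-delimiting binary string that includes its round, sender and receiver.

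The algorithm has *accuracy* $\epsilon$ if $\mathbb E\|\hat x_i-x_i^*\|^2\le\epsilon^2$ for every player and every admissible game. Its *cost* is the supremum over games of the expected total message length. The infimum of the cost at accuracy $\epsilon$ is $\mathsf R(\epsilon)$. For algorithms without a seed it is $\mathsf D(\epsilon)$.

**Remark 1.** Charging for headers prevents free signaling through silence. If headers are free, the lower bounds for $t$-round algorithms lose at most a factor $O(\log(nt))$.

For a probability vector $w\in\mathbb R^n$, define
$$H^w(x)=\sum_jw_j\nabla_{22}g_j,\qquad F_i^w(x)=\nabla_1J_i-\frac1n(\nabla_{21}g_i)^\top H^w(x)^{-1}\nabla_2J_i,\tag{2}$$
where the derivatives of player $j$'s functions are taken at $(x_j,\sigma(x))$. Implicit differentiation gives $F=F^{\bar w}$ for the uniform vector $\bar w$ [1, Proposition 1]. We also allow $w=0$, for which $F_i^0=\nabla_1J_i$ is the Wardrop mapping. When $F^w$ is strongly monotone, $x^w$ denotes the solution of its variational inequality.

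**Lemma 1.** There are constants $L_0,n_0$ such that every $F^w$ is $L_0$-Lipschitz and, for $n\ge n_0$, is $\theta/2$-strongly monotone. In that case, with $\delta=F^w(x^*)-F(x^*)$,
$$\|x_i^w-x_i^*\|\le C\big(\|\delta_i\|+\|\delta\|/\sqrt n\big),\qquad \|\delta_i\|\le C/n.\tag{3}$$
Moreover, there are vectors $\xi_{ij}$ of norm at most one, independent of $w$, such that for $w\ne0$,
$$\|\delta_i\|\le\frac Cn\Big\|\sum_j(w_j-1/n)\xi_{ij}\Big\|.\tag{4}$$

*Proof.* See Appendix A.

All our lower bounds use one family of quadratic games. Let $p=\lfloor m/2\rfloor$, $1\le q\le p$ and $0<\alpha\le1/4$. Let $y'$ be the first $p$ coordinates of $y$, and $y''$ the next $q$. Take $\Omega_i$ to be the unit ball, and
$$g_i=\tfrac12\|y\|^2+\alpha\langle y',W_iy''\rangle+\langle y',U_ix_i\rangle,\qquad J_i=\tfrac12\|x_i\|^2-\langle u_i,y''\rangle,\tag{5}$$
where $W_i\in\mathbb R^{p\times q}$, $U_i\in\mathbb R^{p\times d}$ and $u_i\in\mathbb R^q$ have norm at most one.

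**Proposition 1.** Game (5) satisfies Assumptions 2 and 3, and
$$x_i^*=\frac1nU_i^\top\Phi(X)u_i,\qquad X=\frac\alpha n\sum_jW_j,\qquad\Phi(X)=X(I-X^\top X)^{-1}.$$
For $\|X\|,\|X'\|\le\alpha$,
$$\|\Phi(X)-X\|\le2\alpha^3,\quad\|\Phi(X)-X\|_F\le2\alpha^2\|X\|_F,\quad\|\Phi(X)-\Phi(X')\|_F\ge\tfrac12\|X-X'\|_F.\tag{6}$$

*Proof.* See Appendix B.

## III. Deterministic distributed methods

### A. Algorithm design

Algorithm 1 is a projected gradient method for $F^w$. It takes as parameters $w$ and a subtree $T$ of $\mathcal G$ containing the support of $w$. A sum is computed on a tree by passing partial sums to a root and broadcasting the total. Transmitted numbers are rounded to multiples of $2^{-C_1\ell}$, where $C_1$ is a large integer constant.

---

*Algorithm 1: Equilibrium seeking with a Hessian subtree*

**Initialization:** Each player chooses $x_i\in\Omega_i$.

**Iteration:** Repeat the following $C_1\ell$ times.

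1. On a spanning tree of $\mathcal G$, starting from $y=0$, perform $C_1\ell$ steps of
$$y\leftarrow y-\frac1{nL}\sum_i\nabla_2g_i(x_i,y).$$
2. If $w=0$, set $z_i=0$. Otherwise, player $i$ sends $h_i=\nabla_2J_i(x_i,y)$ along a shortest path to $T$. It receives an approximation $z_i$ of $H^{-1}h_i$, where $H=\sum_jw_j\nabla_{22}g_j(x_j,y)$, computed as follows.
   - If $m\le n$, the matrix $H$ is summed on $T$, and each vertex of $T$ answers its requests locally.
   - If $m>n$, all $h_i$ are broadcast on $T$. Starting from zero, its vertices perform $C_1\ell$ steps of $z_i\leftarrow z_i-(Hz_i-h_i)/L$ for every $i$, summing the products on $T$.
3. With $\eta=\theta/(2L_0^2)$, player $i$ updates
$$x_i\leftarrow P_{\Omega_i}\Big[x_i-\eta\Big(\nabla_1J_i(x_i,y)-\tfrac1n\nabla_{21}g_i(x_i,y)^\top z_i\Big)\Big].$$

---

### B. Complexity results

**Lemma 2.** If $F^w$ is $\theta/2$-strongly monotone, Algorithm 1 returns a point within $\epsilon/2$ of $x^w$. It sends
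$$O\Big(m\ell^3\Big[n+r|E(T)|+\sum_i\operatorname{dist}(i,T)\Big]\Big)\tag{7}$$
bits, where $E(T)$ is the edge set of $T$. For $w=0$ it sends $O(nm\ell^3)$ bits.

*Proof.* See Appendix C.

**Theorem 1.** For every connected graph and every $d\ge1$:

(i) $\mathsf D(\epsilon)=O(nmr\ell^3)$ for all $\epsilon$, and $\mathsf D(\epsilon)=O(nm\ell^3)$ for $\epsilon\ge C/n$;

(ii) $\mathsf D(\epsilon)\ge nmr/54$ for $\epsilon\le2^{-27}/n$.

*Proof.* See Appendix D.

**Remark 2.** The cost per player below the threshold is about $mr=\min\{m^2,nm\}$, the smaller of the two message sizes in [1]. On a graph of bounded degree, a deterministic method sending $\tilde O(m)$ bits per link and iteration therefore needs $\tilde\Omega(r)$ iterations, even on an expander.

The factor $r$ requires both an implicit aggregation and differing interests. If the inner Hessian is public, Step 2 is local. If all $h_i$ coincide, Step 2 involves one linear system. In both cases $O(nm\ell^3)$ bits suffice at every accuracy.

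## IV. Randomized distributed methods

### A. Algorithm design

A random $w$ may have small support, which allows a smaller tree in (7). The possible saving depends on how spread out the graph is.

**Definition 2.** For integers $k\ge2$ and $s\ge1$, let $\operatorname{sep}(k,s)$ be the largest $\rho$ such that there are $k$ sets of $s$ vertices each at pairwise distance at least $\rho$. Put $\operatorname{sep}(k,s)=0$ if $ks>n$. For $\Delta>0$, define
$$\Psi(\Delta)=\max_{k\ge2,\ s\ge1}k\,\operatorname{sep}(k,s)\,\psi(k,s),\qquad\psi(k,s)=\begin{cases}r,&s\sqrt k\ge\Delta,\\ \min\{s,r\},&s\sqrt k<\Delta.\end{cases}$$

We will take $\Delta$ of order $n^2\epsilon$. The two cases then describe two needs. A group of $s$ players must learn how the inverse Hessian acts on $\min\{s,r\}$ vectors. When $s\sqrt k\ge\Delta$, the Hessians of $k$ such groups also move the equilibrium too much to be ignored, so the groups must report them.

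**Lemma 3.** For all $k\ge2$ and $s\ge1$, there is a set $Z$ of fewer than $k$ vertices such that all but at most $4k(s-1)$ vertices lie within distance $\Lambda\operatorname{sep}(k,s)$ of $Z$.

*Proof.* See Appendix E.

Algorithm 2 applies this lemma at every dyadic value of $k$. Its construction uses only the graph and the seed, so it needs no communication.

---

*Algorithm 2: Equilibrium seeking with sampled Hessians*

**Initialization:** Given $\Delta$, write $\Psi=\Psi(\Delta)$. If $\Delta\le\sqrt n$, take $w=\bar w$ and a spanning tree $T$. Otherwise proceed as follows.

1. For $a=1,\dots,\Lambda$, put
$$s_a=\lceil\min\{\Delta2^{-a/2},r/16\}\rceil,\qquad\rho_a=\frac{16\Lambda\Psi}{r2^a}.$$
Let $Z_a$ be given by Lemma 3 for $(2^a,s_a)$. Let $O_a$ consist of the vertices farther than $\rho_a$ from $Z_a$, and set $O_{\Lambda+1}=\mathcal V$.
2. Partition $\mathcal V$ into $\mathcal V_a=O_{a+1}\setminus(O_1\cup\dots\cup O_a)$, $0\le a\le\Lambda$. From each nonempty $\mathcal V_a$ with $a\ge1$, draw $\Lambda2^a$ independent uniform samples. Each draw adds $|\mathcal V_a|/(\Lambda2^a(n-|\mathcal V_0|))$ to the sampled player's weight. This defines $w$.
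3. Call $z\in Z_a$ *active at level $a$* if it lies within $\rho_a$ of a vertex outside $O_1\cup\dots\cup O_a$. By shortest paths, join each active vertex of level $a\ge2$ to a nearest one of level $a-1$, and each sample from $\mathcal V_a$ to a nearest active vertex of level $a$. Let $T$ span the union of these paths and $Z_1$.

**Iteration:** Run Algorithm 1 with $(w,T)$.

---

### B. Complexity results

**Lemma 4.** Algorithm 2 produces a probability vector $w$ and a subtree $T$ containing its support, with
$$r|E(T)|+\sum_i\operatorname{dist}(i,T)\le77\Lambda^3\Psi(\Delta).$$
For any fixed vectors $\xi_j$ of norm at most one,
$$\mathbb E\Big\|\sum_j(w_j-1/n)\xi_j\Big\|^2\le(16\Delta/n)^2.$$

*Proof.* See Appendix F.

**Theorem 2.** For every connected graph:

(i) $\mathsf R(\epsilon)=O\big(m\,\Psi(cn^2\epsilon)\,\ell^6\big)$ for all $d$ and $\epsilon$;

(ii) $\mathsf R(\epsilon)\ge m\,\Psi(2^{11}n^2\epsilon)/108$ if $d\ge\lfloor m/2\rfloor$ and $\epsilon\le2^{-11}/n$;

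(iii) $\mathsf R(\epsilon)\ge nmr/54$ for all $d\ge1$ if $\epsilon\le2^{-27}/\sqrt{n^3m}$.

*Proof.* See Appendix G.

**Remark 3.** The pair $(k,s)=(n,1)$ gives $\Psi(\Delta)\ge n$ always, and $\Psi(\Delta)\ge nr$ when $\Delta\le\sqrt n$. In the setting of (ii), the randomized and deterministic costs thus agree up to logarithmic factors for $\epsilon\le2^{-11}n^{-3/2}$.

## V. Examples

Between the accuracies $n^{-3/2}$ and $1/n$, the topology changes the exponent of the cost.

**Corollary 1.** Let $d\ge\lfloor m/2\rfloor$, $\epsilon\le2^{-11}/n$ and $\kappa=\min\{n,\ n/r+(n\epsilon)^{-2}\}$. On a grid with equal sides and fixed dimension $\nu\ge1$,
$$\mathsf R(\epsilon)=\tilde\Theta\big(mr\,n^{1/\nu}\kappa^{1-1/\nu}\big),$$
with constants that also depend on $\nu$. On graphs of diameter $(\log n)^{O(1)}$, $\mathsf R(\epsilon)=\tilde\Theta(mr\kappa)$.

*Proof.* See Appendix H.

For $d=m=n$, we obtain the following costs, up to logarithmic factors.

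| Accuracy and model | Path | Square grid | Expander |
|---|---|---|---|
| $C/n$, deterministic (upper bound) | $n^2$ | $n^2$ | $n^2$ |
| $c/n$, deterministic | $n^3$ | $n^3$ | $n^3$ |
| $c/n$, randomized | $n^3$ | $n^{5/2}$ | $n^2$ |
| $cn^{-5/4}$, randomized | $n^3$ | $n^{11/4}$ | $n^{5/2}$ |
| $cn^{-3/2}$, randomized | $n^3$ | $n^3$ | $n^3$ |

## VI. Conclusions

In an AG with a bilevel structure, the expensive information is each player's own influence on the aggregation. That influence has size $1/n$, yet resolving it deterministically multiplies the communication by about $\min\{m,n\}$. For actions of dimension at least $\lfloor m/2\rfloor$, the separation distances of the graph determine how much of this factor randomization removes.

For smaller action dimensions, we have not determined the randomized cost between the accuracies $(n^3m)^{-1/2}$ and $1/n$. We have also not optimized the logarithmic factors or the dependence on $\mu,\theta,L$.

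## VII. Appendix

### A. Proof of Lemma 1

Strong convexity and the optimality condition for $\sigma$ give
$$\|\sigma(x)\|\le L/\mu,\qquad\|\sigma(x)-\sigma(x')\|\le\frac L{\mu n}\sum_i\|x_i-x_i'\|\le\frac L{\mu\sqrt n}\|x-x'\|.$$
For $w\neq0$ we have $H^w\succeq\mu I$. The three factors of the product in (2) are therefore bounded by $C$ and $C$-Lipschitz in $x$, uniformly in $w$. Hence, also for $w=0$,
$$\|F_i^w(x)-F_i^w(x')\|\le L\|x_i-x_i'\|+C\|x-x'\|/\sqrt n,\tag{8}$$
which gives $L_0$. Moreover, $F_i^w-F_i$ is bounded by $C/n$ and is $C/n$-Lipschitz. So $F^w-F$ is $C/\sqrt n$-Lipschitz, which gives $n_0$.

Put $v=x^w-x^*$. The two variational inequalities imply $\langle F_i^w(x^w)-F_i(x^*),v_i\rangle\le0$ for every $i$. Summing and using strong monotonicity yields $\|v\|\le2\|\delta\|/\theta$. Next put $x'=(x_i^w,x_{-i}^*)$. Then
$$\tfrac\theta2\|v_i\|^2\le\langle F_i^w(x')-F_i^w(x^*),v_i\rangle\le\langle F_i^w(x')-F_i^w(x^w)-\delta_i,v_i\rangle.$$
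By (8), the right side is at most $(C\|v\|/\sqrt n+\|\delta_i\|)\|v_i\|$. This proves (3).

Finally, at $x^*$,
$$\delta_i=\frac1n(\nabla_{21}g_i)^\top(H^w)^{-1}\sum_j(w_j-1/n)\nabla_{22}g_j\,(H^{\bar w})^{-1}\nabla_2J_i,$$
which gives (4). ∎

### B. Proof of Proposition 1

The eigenvalues of $\nabla_{22}g_i$ lie in $[1-\alpha,1+\alpha]$, and the rest of Assumption 2 is immediate. With $v=\frac1n\sum_jU_jx_j$, the inner optimality conditions are
$$y'+Xy''+v=0,\qquad y''+X^\top y'=0.$$
Thus $y''=\Phi(X)^\top v$, and $F_i(x)=x_i-\frac1nU_i^\top\Phi(X)u_i$. This mapping is 1-strongly monotone. Its zero lies in $\Omega$ because $\|\Phi(X)\|<1$.

The series $\Phi(X)-X=\sum_{j\ge1}X(X^\top X)^j$ gives the first two bounds in (6). It also shows that $\Phi(X)-X$ has Frobenius Lipschitz constant at most $\sum_{j\ge1}(2j+1)\alpha^{2j}<1/2$, which gives the third. ∎

### C. Proof of Lemma 2

Without rounding, the inner iterations in Steps 1 and 2 contract by the factor $1-\mu/L$ and start within $C$ of their fixed points. Each entry of a tree sum has rounding error at most $n2^{-C_1\ell}$. For large $C_1$, the rounded version of $H$ has an inverse of norm at most $2/\mu$. By Assumption 2, the direction in Step 3 therefore differs from $F^w(x)$ by at most $C(nm)^C2^{-cC_1\ell}$, with $c,C$ independent of $C_1$.

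The map $x\mapsto P_\Omega[x-\eta F^w(x)]$ contracts by the factor $(1-\theta^2/(4L_0^2))^{1/2}$, and $\Omega$ has diameter at most $2L\sqrt n$. The final error thus has a bound of the same form, which is at most $\epsilon/2$ for large $C_1$.

All transmitted numbers have magnitude $O(n)$, and there are $O(n\ell^2)$ rounds. Each number and each header takes $O(\ell)$ bits. In one outer iteration, Step 1 sends $O(nm\ell)$ numbers, and the requests and replies send $2m\sum_i\operatorname{dist}(i,T)$. The work on $T$ sends $O(m^2|E(T)|)$ numbers if $m\le n$, and $O(nm\ell|E(T)|)$ otherwise. Summing over the $O(\ell)$ outer iterations proves the claim. ∎

### D. Proof of Theorem 1

We first collect the tools for the lower bounds. Put $N=pq$ and $\mathcal K=\{W\in\mathbb R^{p\times q}:\|W\|\le1\}$. For a measurable $\mathcal R\subset\mathcal K$, define
$$\gamma(\mathcal R)=\operatorname{vol}(\mathcal R)^{1/N}/\sqrt{2\pi e}.$$
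A standard Gaussian $p\times q$ matrix has expected norm at most $\sqrt p+\sqrt q$ [17, Theorem 7.3.1]. It therefore lies in $4\sqrt p\,\mathcal K$ with probability at least $1/2$. Its density is at most $(2\pi)^{-N/2}$, so
$$\gamma(\mathcal K)\ge2^{-4}p^{-1/2}.\tag{9}$$

**Lemma 5.** Fix an algorithm of finite cost and disjoint sets $S_1,\dots,S_k\subset\mathcal V$. Let $B,W^1,\dots,W^k$ be independent and uniform on $\mathcal K$. Suppose that the data in $S_j$ depend only on $W^j$, and that the data of the remaining players depend only on $B$. Let $\Pi_j$ be the list of messages entering or leaving $S_j$, and let $b_j$ be its expected length in bits. There are sets $\mathcal R_j\subset\mathcal K$, each determined by the seed and $\Pi_j$, with the following properties.

(i) Replacing every $W^j$ by any point of $\mathcal R_j$ changes neither the lists nor the outputs of the remaining players. Given the seed, $B$ and all the lists, the $W^j$ are independent and uniform on the $\mathcal R_j$. Moreover,
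$$\mathbb E\gamma(\mathcal R_j)\ge2^{-5}p^{-1/2}4^{-b_j/N}.$$

(ii) Given the seed, $\Pi_j$ and $(W^i)_{i\ne j}$, the matrix $B$ is uniform on a set $\mathcal A_j$, and
$$\mathbb E[\gamma(\mathcal A_j)\gamma(\mathcal R_j)]\ge2^{-9}p^{-1}4^{-b_j/N}.$$

*Proof.* Fix the seed. For a list $\tau$, let $\mathcal R_j(\tau)$ be the set of $W^j$ for which the players of $S_j$, when fed the incoming messages of $\tau$, send exactly its outgoing messages. Put $\mathcal R_j=\mathcal R_j(\Pi_j)$. For fixed $B$, induction on the rounds shows that the inputs producing an attainable tuple $(\tau_1,\dots,\tau_k)$ form exactly the set $\prod_j\mathcal R_j(\tau_j)$. This proves the first two assertions of (i).

Each list is determined by the concatenation of its messages. The numbers $2^{-2|\tau|-1}$ sum to one over all binary strings, so the entropy of $\Pi_j$ is at most $2b_j+1$ bits. Conditioning does not increase entropy. If $P$ is the probability of the observed $\Pi_j$, conditional on any other random variables, Jensen's inequality therefore gives
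$$\mathbb EP^{1/N}\ge2^{-(2b_j+1)/N}\ge\tfrac12\,4^{-b_j/N}.\tag{10}$$
Conditional on the seed, $P\le\operatorname{vol}\mathcal R_j/\operatorname{vol}\mathcal K$. With (9), this completes (i).

For (ii), also fix $(W^i)_{i\ne j}$ and apply the same induction to $S_j$ and its complement. The pairs $(B,W^j)$ producing the observed list form a product $\mathcal A_j\times\mathcal R_j$. Now $P=\operatorname{vol}\mathcal A_j\operatorname{vol}\mathcal R_j/(\operatorname{vol}\mathcal K)^2$, and (9) and (10) apply again. ∎

There are countably many lists, so these sets have positive volume almost surely. Define the width
$$\operatorname{wid}(\mathcal R,B)=\sup_{W,W'\in\mathcal R}\langle B,W-W'\rangle,$$
using the Frobenius inner product.

**Lemma 6.** If $\mathcal A,\mathcal R\subset\mathcal K$ have positive volume and $B$ is uniform on $\mathcal A$, then $\mathbb E\operatorname{wid}(\mathcal R,B)\ge\frac N4\gamma(\mathcal A)\gamma(\mathcal R)$.

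*Proof.* The Blaschke–Santaló inequality [18] states that an origin-symmetric convex body $K\subset\mathbb R^N$ and its polar satisfy $\operatorname{vol}K\operatorname{vol}K^\circ\le\omega_N^2$. Here $\omega_N\le(2\pi e/N)^{N/2}$ is the volume of the Euclidean unit ball.

Let $K$ be the closed convex hull of $\mathcal R-\mathcal R$. Then $\operatorname{vol}K\ge\operatorname{vol}\mathcal R$ and $\{B:\operatorname{wid}(\mathcal R,B)\le t\}=tK^\circ$. For $t=\frac N2\gamma(\mathcal A)\gamma(\mathcal R)$, this set has volume at most $2^{-N}\operatorname{vol}\mathcal A$. So the width exceeds $t$ with probability at least $1/2$. ∎

**Proof of Theorem 1.** (i) Lemma 2 with $w=\bar w$ and a spanning tree gives the first bound. It also gives the second when $n<n_0$, since then $r<n_0$. For $n\ge n_0$, use $w=0$. By (3), $\|x_i^0-x_i^*\|=O(1/n)$, which is at most $\epsilon/2$ in the stated range.

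(ii) In (5), take $\alpha=2^{-9}$, $q=\min\{p,\lceil n/2\rceil\}$ and $k=\lfloor n/2\rfloor$. Note that $p\ge m/3$, $q\ge r/3$ and $k\ge n/3$. Draw $B,W^1,\dots,W^k$ as in Lemma 5. Player $j\le k$ has $W_j=W^j$. For $l\le q$, player $k+l$ has
$$U_{k+l}=(B\mathbf e_l)\mathbf e_1^\top,\qquad u_{k+l}=\mathbf e_l.$$
All other parameters are zero. Let $\phi_l$ be $n$ times the first coordinate of player $k+l$'s output. By Proposition 1, it estimates $(B\mathbf e_l)^\top\Phi(X)\mathbf e_l$.

Since $n\epsilon\le\alpha^3$, (6) shows that a deterministic algorithm of accuracy $\epsilon$ satisfies
$$\Big|\sum_l\phi_l-\langle B,X\rangle\Big|\le3q\alpha^3$$
on every input. Apply Lemma 5 with $S_j=\{j\}$. For the given $B$, the outputs $\phi_l$ are constant on $\prod_j\mathcal R_j$. Hence
$$\frac\alpha n\sum_{j=1}^k\operatorname{wid}(\mathcal R_j,B)\le6q\alpha^3.$$
Lemmas 5(ii) and 6 give $\mathbb E\operatorname{wid}(\mathcal R_j,B)\ge2^{-11}q\,4^{-b_j/N}$. Let $\bar b$ be the average of the $b_j$. By convexity,
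$$4^{-\bar b/N}\le18\cdot2^{11}\alpha^2<1/4,$$
so $\bar b\ge N$. Each message appears in at most two lists. The cost is therefore at least $kN/2\ge nmr/54$. ∎

### E. Proof of Lemma 3

Put $\rho=\operatorname{sep}(k,s)$. While vertices remain, choose one of them, $v$, and let $D_j$ be the set of remaining vertices within distance $j\rho$ of $v$ in $\mathcal G$. Take the least $j\ge0$ with $|D_{j+1}|\le2|D_j|$. Then $|D_j|\ge2^j$, so $j+1\le\Lambda$. Call $D_j$ a *core*, $D_{j+1}$ its *cell*, and $v$ its center. Remove the cell and repeat.

The cells partition $\mathcal V$, and distinct cores are at distance greater than $\rho$. By the definition of $\rho$, there cannot be $k$ disjoint unions of cores with at least $s$ vertices each. In particular, fewer than $k$ cores have size at least $s$. Let $Z$ consist of their centers. Their cells lie within $\Lambda\rho$ of $Z$.

Group the other cores greedily into unions of size between $s$ and $2(s-1)$, leaving a remainder of size at most $s-1$. There are fewer than $k$ groups. These cores thus contain at most $2k(s-1)$ vertices, and their cells at most $4k(s-1)$. ∎

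### F. Proof of Lemma 4

If $\Delta\le\sqrt n$, the claims follow from $\Psi\ge nr$. Assume $\Delta>\sqrt n$.

The choice of $s_a$ ensures $\psi(2^a,s_a)\ge r/16$, so $\Lambda\operatorname{sep}(2^a,s_a)\le\rho_a$. Lemma 3 gives
$$|O_a|\le\min\{4\Delta2^{a/2},\ 2^ar/4\}.\tag{11}$$
This also holds for $a=\Lambda+1$, because $2^\Lambda>n$, $\Delta>\sqrt n$ and $r\ge2$. In particular, $|\mathcal V_0|\le r/2\le n/2$. Thus $w$ is a probability vector, and $Z_1$ consists of one vertex $o$, which is active.

*Sampling error.* The vector $\mathbb Ew$ is uniform on $\mathcal V\setminus\mathcal V_0$. By (11), the squared bias is at most $(2|\mathcal V_0|/n)^2\le128\Delta^2/n^2$. By independence and (11), the variance is at most
$$\sum_{a=1}^\Lambda\frac{4|\mathcal V_a|^2}{n^2\Lambda2^a}\le\frac{128\Delta^2}{n^2}.$$

*Size of the tree.* Let $z$ be active at level $a\ge2$, with witness $v\notin O_1\cup\dots\cup O_a$. Then $v$ lies within $\rho_{a-1}$ of some $z'\in Z_{a-1}$. This $z'$ is active, and $\operatorname{dist}(z,z')\le3\rho_a$. Also, every vertex of $\mathcal V_a$ with $a\ge1$ lies within $\rho_a$ of an active vertex of level $a$. The paths therefore form a connected graph containing $o$, and
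$$r|E(T)|\le r\sum_{a=1}^\Lambda(3+\Lambda)2^a\rho_a\le64\Lambda^3\Psi.$$

*Access paths.* By (11), the vertices outside $\mathcal V_0$ contribute at most $\sum_{a\ge1}|\mathcal V_a|\rho_a\le8\Lambda^2\Psi$. List $\mathcal V_0$ as $v_1,v_2,\dots$ in order of decreasing distance from $o$. At least $n/2$ vertices lie within $\rho_1$ of $o$. Comparing $j$ of them with $\{v_1,\dots,v_j\}$, where $j\le r/2$, gives
$$\operatorname{dist}(v_j,o)\le\rho_1+\operatorname{sep}(2,j)\le\rho_1+\Psi/(2j).$$
So $\mathcal V_0$ contributes at most $r\rho_1/2+\Lambda\Psi=5\Lambda\Psi$. Adding the three bounds completes the proof. ∎

### G. Proof of Theorem 2

If the columns of a uniform point of $\mathcal R$ have covariance matrices $\Sigma_1,\dots,\Sigma_q$, then
$$\prod_l\det\Sigma_l\ge\gamma(\mathcal R)^{2N}.\tag{12}$$
Indeed, the differential entropy $\log\operatorname{vol}\mathcal R$ is at most the sum of the column entropies. Each of these is at most the Gaussian value $\frac12\log((2\pi e)^p\det\Sigma_l)$.

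**Lemma 7.** Let $d\ge p$ and $\alpha=1/4$. In the setting of Lemma 5, suppose that exactly $s$ players of each $S_j$ have $W_i=W^j$, all other $W_i$ vanish, and all $U_i,u_i$ are fixed. Suppose that for each $l\le q$, some player outside $\bigcup_jS_j$ has $U_i=[I_p\ 0]$ and $u_i=\mathbf e_l$. Then accuracy $\epsilon$ implies
$$n^4\epsilon^2\ge2^{-16}s^2\sum_j16^{-b_j/N}.$$

*Proof.* Call these $q$ players *readers*. Their outputs, multiplied by $n$, give a matrix $\hat\Phi$ with $\mathbb E\|\hat\Phi-\Phi(X)\|_F^2\le qn^2\epsilon^2$.

Condition as in Lemma 5(i), which fixes $\hat\Phi$. A variance is half the expected squared distance between two independent copies. By (6), the conditional mean squared error is therefore at least
$$\operatorname{Var}\Phi(X)\ge\frac14\operatorname{Var}X=\frac{s^2}{64n^2}\sum_j\operatorname{Var}W^j.$$
By (12) and the arithmetic–geometric mean inequality, $\operatorname{Var}W^j\ge N\gamma(\mathcal R_j)^2$. Lemma 5(i) bounds the expectation of this quantity below by $2^{-10}q\,16^{-b_j/N}$. ∎

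**Proof of Theorem 2.** (i) For $n<n_0$, use Theorem 1(i) and $\Psi\ge n$. Otherwise run Algorithm 2 with $\Delta=cn^2\epsilon$. By (3), (4) and Lemma 4,
$$\mathbb E\|x_i^w-x_i^*\|^2\le C\Delta^2/n^4\le\epsilon^2/4$$
for small $c$. Lemmas 2 and 4 then give the accuracy and the cost.

(ii) Fix an algorithm of accuracy $\epsilon$ and finite cost $\mathcal C$. Fix $(k,s)$ with $ks\le n$, and sets $P_1,\dots,P_k$ of size $s$ at pairwise distance at least $\rho=\operatorname{sep}(k,s)$. We show that $\mathcal C\ge mk\rho\,\psi(k,s)/108$.

For integers $0\le t<t_0=\lceil\rho/2\rceil$, put $S_j^t=\{v:\operatorname{dist}(v,P_j)\le t\}$. Sets with different $j$ are disjoint. Keep only the $k'=\lfloor k/2\rfloor\ge k/3$ indices for which $S_j^{t_0-1}$ is smallest. The set $Q$ of vertices outside these $k'$ neighborhoods has at least $n/2$ elements.

An edge leaving $S_j^t$ has its inner endpoint at distance exactly $t$ from $P_j$, and that endpoint determines $(j,t)$. So each edge lies in at most two of these cuts. Under any distribution of games, we can thus choose sets $S_j=S_j^{t_j}$ whose expected boundary traffic satisfies
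$$\sum_jb_j\le4\mathcal C/\rho.\tag{13}$$
In each case below, the distribution is fixed before the $t_j$ are chosen, and unspecified parameters are zero.

*Case $s\sqrt k\ge2^{11}n^2\epsilon$.* Take $q=\min\{p,\lceil n/2\rceil\}\ge r/3$. Give all players of $P_j$ the matrix $W^j$, and place $q$ readers in $Q$. Let $\bar b$ be the average of the $b_j$. Lemma 7 and convexity yield
$$16^{\bar b/N}\ge2^{-16}s^2k'/(n^4\epsilon^2)\ge16.$$
Hence $\sum_jb_j\ge k'N$.

*Case $s\sqrt k<2^{11}n^2\epsilon$.* Take $q=\min\{p,s\}\ge\min\{s,r\}/3$. Give all players of $Q$ one common matrix, uniform on $\mathcal K$, and place $q$ readers in every retained $P_j$. For each $j$, apply Lemma 7 to the single set $\mathcal V\setminus S_j$, with $|Q|$ in place of $s$. This gives
$$16^{b_j/N}\ge2^{-18}/(n\epsilon)^2\ge16.$$
Again $\sum_jb_j\ge k'N$.

In both cases, (13) gives $\mathcal C\ge\rho k'pq/4\ge mk\rho\,\psi(k,s)/108$.

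(iii) Use the games and notation from the proof of Theorem 1(ii). Write $v_l=B\mathbf e_l$ and
$$M=\sum_l\mathbb E(\phi_l-v_l^\top X\mathbf e_l)^2.$$
Rotational invariance gives $\mathbb Ev_lv_l^\top\preceq I/p$. The matrix $X$ is independent of $B$. Its summands are independent and centered, so $\mathbb E\|X\|_F^2\le\alpha^2q/n$. By (6) and the bound on $\epsilon$,
$$M\le2qn^2\epsilon^2+\frac2p\mathbb E\|\Phi(X)-X\|_F^2\le\frac{10\alpha^6q}{np}.\tag{14}$$

Let $\Sigma_{jl}$ and $\Sigma'_{jl}$ be the column covariances for $\mathcal R_j$ and $\mathcal A_j$. Conditioning as in Lemma 5(i) gives
$$M\ge\frac{\alpha^2}{n^2}\sum_j\mathbb E\sum_lv_l^\top\Sigma_{jl}v_l.$$
For each $j$, now condition as in Lemma 5(ii), which fixes the $\Sigma_{jl}$. By the arithmetic–geometric mean inequality for eigenvalues and (12), the inner sum has conditional mean at least
$$\sum_l\operatorname{tr}(\Sigma'_{jl}\Sigma_{jl})\ge N\Big(\prod_l\det\Sigma'_{jl}\det\Sigma_{jl}\Big)^{1/N}\ge N\gamma(\mathcal A_j)^2\gamma(\mathcal R_j)^2.$$
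Lemma 5(ii) and convexity then give
$$M\ge\frac{2^{-18}\alpha^2q}{3np}\,16^{-\bar b/N}.$$
Comparing with (14), we obtain $16^{-\bar b/N}\le30\cdot2^{18}\alpha^4<1/16$. Hence $\bar b\ge N$, and the cost is at least $kN/2\ge nmr/54$. ∎

### H. Proof of Corollary 1

Put $\beta=1/\nu$ for grids, and $\beta=0$ for graphs of polylogarithmic diameter. For $2\le k\le n$, two estimates hold.

(a) $\operatorname{sep}(k,s)=\tilde O((n/k)^\beta)$ for all $s$.

(b) $\operatorname{sep}(k,s)\ge c(n/k)^\beta$ for some $s\ge c_0n/k$, where $c_0>0$ is a constant.

For $\beta=0$, these follow from the diameter bound and the choice $s=\lfloor n/k\rfloor$. On a grid, separation $\rho$ gives $k$ disjoint balls with at least $c\rho^\nu$ vertices each, which proves (a). For (b), take $\lceil k^{1/\nu}\rceil$ disjoint intervals of equal, maximal length on each axis. Keep the first half of each, rounded up, and use the resulting boxes.

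Let $\Delta$ be a constant multiple of $n^2\epsilon$. Only pairs with $ks\le n$ contribute to $\Psi(\Delta)$. If $s\sqrt k\ge\Delta$, then $k\le\min\{n,(n/\Delta)^2\}=O(\kappa)$. Otherwise,
$$k^{1-\beta}\psi(k,s)\le k^{1-\beta}\min\{n/k,r\}\le r(n/r)^{1-\beta}.$$
By (a), $\Psi(\Delta)=\tilde O(rn^\beta\kappa^{1-\beta})$.

Conversely, apply (b) with $k=\max\{2,\lfloor n/r\rfloor\}$. Apply it also with $k=\min\{n,\lfloor(c_0n/\Delta)^2\rfloor\}$ if this is at least 2. In both cases $\psi(k,s)\ge cr$, and the larger $k$ is at least $c\kappa$. Thus $\Psi(\Delta)\ge crn^\beta\kappa^{1-\beta}$. Theorem 2 completes the proof. ∎

## References

[1] K. Lu, H. Zhang, L. Wang. Aggregative games with bilevel structures: Distributed algorithms and convergence analysis. arXiv:2412.13776, 2024.

[2] G. Carnevale, F. Fabiani, F. Fele, K. Margellos, G. Notarstefano. Tracking-based distributed equilibrium seeking for aggregative games. IEEE Transactions on Automatic Control, vol. 69, no. 9, 2024.

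[3] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, J. Lygeros. Nash and Wardrop equilibria in aggregative games with coupling constraints. IEEE Transactions on Automatic Control, vol. 64, no. 4, 2019.

[4] R. Brumali, G. Carnevale, S. Martínez, G. Notarstefano. Macroscopic optimization of multi-agent systems via bilevel strategies. arXiv:2612.29675, 2026.

[5] J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. Journal of Complexity, vol. 3, 1987.

[6] D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

[7] Z.-Q. Luo, J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. Journal of the ACM, vol. 40, 1993.

[8] S. S. Vempala, R. Wang, D. P. Woodruff. The communication complexity of optimization. arXiv:1906.05832, 2019.

[9] Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. arXiv:1608.06580, 2016.

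[10] A. Chattopadhyay, J. Radhakrishnan, A. Rudra. Topology matters in communication. FOCS, 2014.

[11] A. Chattopadhyay, A. Rudra. The range of topological effects on communication. arXiv:1504.06602, 2015.

[12] M. Gromov. Metric Structures for Riemannian and Non-Riemannian Spaces. Birkhäuser, 1999, Chapter 3½.

[13] B. Awerbuch. Complexity of network synchronization. Journal of the ACM, vol. 32, 1985.

[14] A. Gupta, A. Kumar, T. Roughgarden. Simpler and better approximation algorithms for network design. STOC, 2003.

[15] A. Garg, T. Ma, H. L. Nguyen. On communication cost of distributed statistical estimation and dimensionality. arXiv:1405.1665, 2014.

[16] F. Facchinei, J.-S. Pang. Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, 2003.

[17] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[18] R. Schneider. Convex Bodies: The Brunn–Minkowski Theory, 2nd ed. Cambridge University Press, 2014.
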